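# Uncertainty Sampling under Label Shift Needs an Odd Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an active learner under label shift can estimate importance weights from its own queries. The streaming algorithm of Zhao et al. (2021) reserves a holdout set for this purpose, and their batched uncertainty sampler drops it. We show that, when classes are confused in pairs, the cost of dropping it depends on parity. If every component of the confusion graph contains an odd cycle, uncertainty sampling reaches average excess risk $\varepsilon$ with $\tilde O(1/\varepsilon)$ labels. Otherwise every uncertainty sampler needs $\Omega(1/\varepsilon^2)$ labels, although random sampling still needs only $\tilde O(1/\varepsilon)$. More generally, we determine the optimal area under the learning curve up to logarithmic factors, for every holdout size and uniformly over graphs of bounded average degree. The answer is a convex program in the signless Laplacian, where the holdout acts as a ridge term.

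## 1 Introduction

**Label Shift.** Under label shift, the source and target domains share their class-conditional distributions but have different class frequencies. The ratios of these frequencies, called importance weights, determine where the target decision boundary lies. A learner that can label only source data has to estimate them.

**The Holdout Set.** Zhao et al. (2021) introduced MALLS for active learning in this setting. Its streaming version estimates the weights on $\lambda n$ labels collected outside the active learning loop. This puts a factor $1/\lambda$ into the constant of their generalization bound and a linear term into their label complexity. Its batched version, designed for uncertainty sampling, reuses the actively collected labels instead. They give no guarantee for this step.

**Parity.** Uncertainty sampling collects labels on the decision boundary. As we will see, a label on the boundary between classes $u$ and $v$ measures, to first order, only the sum $\log r_u+\log r_v$ of their log-weights. If three classes are all confused with one another, the three sums determine the three weights. If the classes are ordered, and only neighbors are confused, one can raise and lower the weights alternately without changing any sum. This moves the optimal classifier, and boundary labels do not detect it.

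This paper determines how much of the holdout can be removed, and at what cost.

**Our contributions:**

1. A lower bound for every learner in terms of the margins of its queries. On a bipartite confusion graph, a label of margin $m$ is worth $O(m^2)$ random labels.
2. A converse. If each component has an odd cycle, the weights can be estimated at the parametric rate wherever the queries fall within each confusable pair.
3. An uncertainty sampler that matches the lower bound up to logarithmic factors, including its dependence on the graph and the holdout size. On long cycles a third label complexity, $k/\varepsilon^{3/2}$, appears.
4. An extension of the obstruction to arbitrary feature spaces with overlap among many classes.

## 2 Related Works

**Label Shift.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate importance weights from a confusion matrix built on independent source labels. Maity et al. (2022) give minimax rates for passive nonparametric classification. Lu et al. (2019) show that two unlabeled distributions with known, distinct class priors suffice for binary classification; our model has this structure on each confusable pair. Zhao et al. (2021) prove upper bounds for active learning with a holdout, and Combes et al. (2026) compare active and random sampling under label shift empirically. We know of no earlier characterization of when boundary queries can replace the holdout.

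**Active Learning.** Without shift, an optimal agnostic active learner always improves on the leading term of passive learning (Hanneke, 2025). Uncertainty sampling can still lose by missing a cluster (Dasgupta and Hsu, 2008) or in high dimension (Tifrea et al., 2023). Our separation occurs for well-specified thresholds on a line, with any training procedure. Zhang and Zhou (2025) show that proper multi-distribution learners must query outside the disagreement region. Their reason is the need to balance errors across distributions, whereas we have a single target.

**Incomplete Learning.** The closest ideas come from control and pricing, where the optimal action can be uninformative about the parameters (Lai and Robbins, 1982). This forces $\sqrt T$ regret (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014; Ziemann and Sandberg, 2022). Our two-class case is the analogue of an uninformative price. We borrow from this literature the use of the van Trees inequality (Gill and Levit, 1995) to trade information against regret. We also borrow the use of shrinking perturbations to explore (den Boer and Zwart, 2014). Our contribution is to find this mechanism in label shift, identify the parity condition, and obtain matching bounds uniformly over graphs.

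## 3 Preliminaries

**Label Shift.** The source $P$ and target $Q$ are distributions on $\mathcal X\times[k]$ with $Q(dx,y)=r_yP(dx,y)$. The weights $r$ are unknown. The learner knows the feature marginals $P_X$ and $Q_X$, and a query at $x$ returns a fresh label from $P(\cdot\mid x)$. This is the general label shift setting of Zhao et al. in the limit of unlimited unlabeled data. The known density ratio $w=dQ_X/dP_X$ satisfies

$$
w(x)=\sum_y r_yP(y\mid x),\qquad Q(y\mid x)=\frac{r_yP(y\mid x)}{w(x)}. \tag{1}
$$

We write $\mathrm{ex}(h)$ for the target error of $h$ minus the Bayes target error.

**Pairwise Confusion.** Let $G=([k],E)$ be a graph without isolated vertices, with degrees $d_v$. The feature space has one known cell per edge, and only the labels $u$ and $v$ occur in the cell of $e=uv$. One may think of a blackbox predictor that narrows each point down to two candidates. If $r_u\ne r_v$, then by (1) the label distribution depends only on $e$ and $z=w(x)$. We therefore write $x=(e,z)$, with

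$$
P(u\mid e,z)=\frac{z-r_v}{r_u-r_v},\qquad P(v\mid e,z)=1-P(u\mid e,z). \tag{2}
$$

Under $P_X$, the edge is uniform and $z$ has a density $f_e$ on a closed interval $J_e$. We require $\mathbb E_Pz=1$. Every $r$ for which (2) gives probabilities then defines a label shift pair, and all these pairs have the same feature marginals.

Put $\tau_e(r)=2r_ur_v/(r_u+r_v)$. We assume a constant $\kappa\ge2$ and a known reference vector $\bar r\in[1/\kappa,\kappa]^k$ with the following properties. On each edge $e=uv$, named so that $\bar r_u>\bar r_v$, we have $1/\kappa\le f_e\le\kappa$ on $J_e$ and

$$
\left[\tau_e(\bar r)-\tfrac1\kappa,\ \tau_e(\bar r)+\tfrac1\kappa\right]\subseteq J_e\subseteq\left[\bar r_v+\tfrac1\kappa,\ \bar r_u-\tfrac1\kappa\right].
$$

The true weights lie in the box $\mathcal R=\{r:\max_v|\log(r_v/\bar r_v)|\le c_0\}$, where $c_0=c_0(\kappa)$ is a small constant fixed in Section A.1. That section also constructs such a problem on every graph, with $\kappa$ equal to six times the chromatic number. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $\kappa$.

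The target margin is

$$
m(e,z):=Q(u\mid e,z)-Q(v\mid e,z)=\frac{r_u+r_v}{r_u-r_v}\cdot\frac{z-\tau_e(r)}{z}.
$$

Let $h_\theta$ predict $u$ when $z>\theta_e$ and $v$ otherwise, where $\theta_e\in J_e$. The Bayes rule is $h_{\tau(r)}$, and integrating the margin gives

$$
\mathrm{ex}(h_\theta)\asymp\frac1{|E|}\sum_e(\theta_e-\tau_e(r))^2\asymp\frac1{|E|}\sum_e m(e,\theta_e)^2. \tag{3}
$$

**Uncertainty Sampling.** In each round $t=1,\dots,T$, a learner queries one point $z_{t,e}$ in every cell. It also has a holdout of rate $\lambda\in[0,1]$: by the end of round $t$ it has received $\lfloor\lambda t\rfloor$ independent labeled source points from each cell.

An *uncertainty sampler* queries the decision boundary of its current classifier $h_t=h_{z_t}$. It may train that classifier in any way. This idealizes batched MALLS with an unlimited pool and one query per confusable pair. We measure performance by the area under the learning curve, whose minimax value is

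$$
\mathrm{Area}^*(T,\lambda)=\inf_{\text{samplers}}\ \sup_{r\in\mathcal R}\ \sum_{t=1}^T\mathbb E\,\mathrm{ex}(h_t).
$$

Charging for every round is necessary, since otherwise a sampler could query anywhere by adopting a bad classifier. For comparison, $t$ random labels per cell give excess risk $O(1/t)$ on every graph (Lemma 1). Random sampling thus has area $O(\log T)$.

**Signless Laplacian.** Let $\mathbf 1_v$ denote a standard basis vector. For $e=uv$ put

$$
b_e=\mathbf 1_u+\mathbf 1_v,\qquad \Delta_e=\mathbf 1_u-\mathbf 1_v,\qquad I_e=\mathbf 1_u\mathbf 1_u^\top+\mathbf 1_v\mathbf 1_v^\top,
$$

so that $b_eb_e^\top+\Delta_e\Delta_e^\top=2I_e$. The degree matrix, the signless Laplacian and its normalization are

$$
D=\sum_eI_e,\qquad L=\sum_eb_eb_e^\top,\qquad S=D^{-1/2}LD^{-1/2}.
$$

We have $0\preceq S\preceq2I$. It is classical that $S$ is singular exactly when $G$ has a bipartite component.

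## 4 The Value of a Boundary Label

**A Lower Bound for Every Learner.** Suppose each $r_y$ is multiplied by $1+\epsilon\delta_y$. By (1), the label distribution at $x$ can stay the same if $\sum_y\delta_yQ(y\mid x)=0$. In cell $e$ this sum equals $\frac12(b_e+m\Delta_e)^\top\delta$. Boundary labels therefore supply information $L$, and anything more requires nonzero margins. For $a\in[0,\infty)^k$ define

$$
M_{T,\lambda}(a)=T(S+\lambda I)+\operatorname{diag}(a)+I.
$$

**Theorem 1.** *There is a prior on $\mathcal R$, independent of $T$ and $\lambda$, with the following property. For any learner running for $T\ge1$ rounds, let*

$$
a_v=\frac1{d_v}\sum_{e\ni v}\sum_{t=1}^T\mathbb E\,m(e,z_{t,e})^2 .
$$

*Then every classifier $\hat h$ computed from its observations satisfies*

$$
\mathbb E\,\mathrm{ex}(\hat h)\ge\frac c{|E|}\operatorname{tr}M_{T,\lambda}(a)^{-1}.
$$

*All expectations include the prior.*

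If $G$ is connected and bipartite, the null vector of $S$ gives (see (9) below)

$$
\mathbb E\,\mathrm{ex}(\hat h)\ge\frac{c}{|E|+\lambda T|E|+\sum_{t,e}\mathbb E\,m(e,z_{t,e})^2}.
$$

Without a holdout, any learner whose mean squared query margin tends to zero therefore loses an unbounded factor to random sampling. This applies to its final classifier, whatever rule produced the queries.

**Odd Cycles Replace the Holdout.** After $t$ rounds, let $\hat C_t$ be the $|E|\times k$ matrix whose row $e$ holds the frequencies of the queried labels in cell $e$. Let $\bar z_t=\frac1t\sum_{i\le t}z_i$. Following the moment matching of Lipton et al. (2018), set

$$
\hat r_t\in\arg\min_{r'\in\mathcal R}\|\hat C_tr'-\bar z_t\|_2 .
$$

**Theorem 2.** *If $G$ has no bipartite component, then for every learner, every $r\in\mathcal R$ and every $t\ge1$,*

$$
\mathbb E\|\hat r_t-r\|_2^2\le C_G/t,
$$

*where $C_G$ depends only on $G$ and $\kappa$.*

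The estimator uses no holdout and no sampling probabilities. The queries may be adaptive and arbitrarily concentrated within their cells.

## 5 Optimal Uncertainty Sampling

By (3), a sampler can obtain nonzero margins only by using imperfect classifiers. Balancing this cost against Theorem 1 leads to the convex program

$$
\Gamma(T,\lambda)=\frac1{|E|}\min_{a\ge0}\Big\{\sum_vd_va_v+T\operatorname{tr}M_{T,\lambda}(a)^{-1}\Big\}.
$$

**Proposed Algorithm.** Matching $\Gamma$ on large graphs takes more than the estimator of Theorem 2. Its design matrix is noisy, and a nearly singular $S$ amplifies the resulting bias. We instead prescribe label probabilities and use the recursion of Robbins and Monro (1951) to find the points that have them. The design matrix is then known exactly, and the noise lies only in the responses. Below, $C_1=C_1(\kappa)$ is a large constant and $\Pi$ denotes projection.

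> **Algorithm 1: Perturbed Uncertainty Sampling**
>
> Set $\tilde r=\bar r$. For $n=1,2,4,\dots$, run an epoch of $2n$ rounds to estimate the vector $\phi_v=r_v/\tilde r_v$.
>
> 1. **Plan.** Put $\lambda_n=\lambda$ if $\lambda n\ge C_1\log(2n)$, and $\lambda_n=0$ otherwise. Let $a$ attain $\Gamma(n,\lambda_n)$. For each $e=uv$ put $s_e=c_0\sqrt{(2+a_u+a_v)/(2n)}$.
> 2. **Search.** For each sign $\pm$, spend $n$ rounds as follows, in all cells at once. Put $\alpha=(1\pm s_e)/\tilde r_u$, $\alpha'=(1\mp s_e)/\tilde r_v$ and $Z_1=\tau_e(\bar r)$. In round $i$, use the threshold $Z_i$, observe its label $Y_i$, and set
> $$Z_{i+1}=\Pi_{J_e}\Big(Z_i+\frac{4\kappa}{i}\Big(\frac{\alpha}{\alpha+\alpha'}-\mathbb 1[Y_i=u]\Big)\Big).$$
> Record the equation $(b_e\pm s_e\Delta_e)^\top\phi\approx(\alpha+\alpha')Z_{n+1}$.
> 3. **Use the holdout.** If $\lambda_n>0$, apply Lemma 1 to this epoch's holdout points in each cell $e$. For each endpoint $y$, with estimate $\check r_{e,y}$, record $\sqrt{\lambda_n}\,\phi_y\approx\sqrt{\lambda_n}\,\check r_{e,y}/\tilde r_y$.
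> 4. **Reweight.** Solve this epoch's equations by least squares to get $\hat\phi$. Replace $\tilde r$ by $\Pi_{\mathcal R}\big((\hat\phi_v\tilde r_v)_v\big)$.

**Theoretical Analysis.** Our main result shows that this algorithm is nearly optimal.

**Theorem 3.** *For every $G$, every $T\ge2$ and every $\lambda\in[0,1]$,*

$$
c\,\Gamma(T,\lambda)\ \le\ \mathrm{Area}^*(T,\lambda)\ \le\ C\sum_{\substack{n=1,2,4,\dots\\ n\le T}}\big(\Gamma(n,\lambda)+\log(2n)\big)\ \le\ C'\big(\Gamma(T,\lambda)+\log T\big)\log T .
$$

*Algorithm 1 attains the upper bound. Moreover, $\Gamma(T,\lambda)\ge k/(4|E|)$.*

The constants depend on the graph only through $\kappa$. For bounded average degree, the two sides differ by a factor $O(\log^2T)$.

**Corollary 1 (parity).** *Fix $G$, and let constants depend on $G$ and $\kappa$.*

1. *If $G$ has no bipartite component, then $\mathrm{Area}^*(T,\lambda)=\Theta(\log T)$ for every $\lambda$.*
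2. *Otherwise $\mathrm{Area}^*(T,0)=\Theta(\sqrt T)$. For every $\lambda$, the optimal area is $\min\{\sqrt T,1/\lambda\}$ up to a factor $O(\log^2T)$.*

Thus a dependence on $1/\lambda$ is unavoidable exactly when there is a bipartite component. In that case a holdout of rate below $T^{-1/2}$ helps by at most a constant factor.

**Corollary 2 (cycles).** *If $G$ is the cycle on $k$ classes, then uniformly in $k$ and $T$,*

$$
\Gamma(T,0)\asymp\begin{cases}\min\{k,\ T^{1/3}\},&k\text{ odd},\\ \max\{\sqrt{T/k},\ T^{1/3}\},&k\text{ even}.\end{cases}
$$

Odd and even cycles behave alike until $T\asymp k^3$, and then separate. The table gives the number of labels needed for average excess risk $\varepsilon$ without a holdout, up to logarithmic factors.

| Confusion graph | Random sampling | Best uncertainty sampler |
|---|---|---|
| Fixed, no bipartite component | $1/\varepsilon$ | $1/\varepsilon$ |
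| Fixed, with a bipartite component | $1/\varepsilon$ | $1/\varepsilon^2$ |
| Odd $k$-cycle | $k/\varepsilon$ | $\min\{k^2/\varepsilon,\ k/\varepsilon^{3/2}\}$ |
| Even $k$-cycle | $k/\varepsilon$ | $\max\{1/\varepsilon^2,\ k/\varepsilon^{3/2}\}$ |

## 6 Beyond Pairwise Confusion

The obstruction does not depend on cells or query quotas. Consider a label shift pair on any feature space, with $r\in[1/\kappa,\kappa]^k$ and $\operatorname{Var}_P(r_Y\mid x)\ge1/\kappa$ for all $x$. Let $\mathrm{gap}(x)$ be the difference between the two largest values of $Q(\cdot\mid x)$. Suppose some $\delta\in[-1,1]^k$ has two properties.

- **(A) It is invisible on the boundary.** For all $x$, $\ |\sum_y\delta_yQ(y\mid x)|\le\kappa\,\mathrm{gap}(x)$.
- **(B) It moves the boundary.** There are classes $u,v$ with $\delta_v-\delta_u\ge1/\kappa$, and an exponent $\beta>0$, such that $Q_X(B_s)\ge s^\beta/\kappa$ for all $0<s\le1/\kappa$. Here $B_s$ is the set where $Q(\cdot\mid x)$ ranks $u$ first and $v$ second, and $s/2\le\mathrm{gap}(x)\le s$.

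**Theorem 4.** *For every $A\ge1$ there is a second label shift pair with the same feature marginals such that the following holds. Any learner whose queries $x_1,\dots,x_n$ satisfy $\mathbb E_P\sum_i\mathrm{gap}(x_i)^2\le A$ has expected excess risk at least $cA^{-(1+\beta)/2}$ on one of the two pairs. Here $c$ depends only on $\kappa$, $k$ and $\beta$.*

The number of queries does not enter the bound. Property (A) holds in every binary problem, with $\delta=(-1,1)$. Subsampling toward a medial distribution changes which points are queried but leaves $P(y\mid x)$ unchanged. The theorem therefore applies under every medial distribution.

## 7 Conclusion

Under pairwise confusion, uncertainty sampling can drop the holdout without losing its rate exactly when every component of the confusion graph has an odd cycle. The signless Laplacian quantifies the loss in all other cases, including graphs that are only nearly bipartite.

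Our upper bounds assume known cells, known feature marginals and a pilot estimate of the weights with constant accuracy. Random sampling is already rate-optimal in this model on sparse graphs, so the results describe when uncertainty sampling keeps pace with it. We leave open the logarithmic gap in Theorem 3 and matching upper bounds in the setting of Section 6.

# Supplementary Materials

## A Proofs

### A.1 The Model

**Choice of $c_0$.** Define

$$
z_e(r,\tilde r,s)=\frac{(1+s)r_u/\tilde r_u+(1-s)r_v/\tilde r_v}{(1+s)/\tilde r_u+(1-s)/\tilde r_v}.
$$

This function is $C$-Lipschitz for weights in $[1/(2\kappa),2\kappa]$ and $|s|\le1/2$, and $z_e(r,r,0)=\tau_e(r)$. We fix $c_0\le1/2$ so small that, for all $r,\tilde r\in\mathcal R$ and $|s|\le c_0$,

$$
J_e\subseteq\left[r_v+\tfrac1{2\kappa},\ r_u-\tfrac1{2\kappa}\right],\qquad|z_e(r,\tilde r,s)-\tau_e(\bar r)|\le\tfrac1{2\kappa}. \tag{4}
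$$

Both probabilities in (2) are then at least $c$, and $g_e:=r_u-r_v$ lies in $[c,2\kappa]$.

**Existence on every graph.** Color $G$ properly with $1,\dots,\chi$. Let $\bar r_v$ be $\rho$ times the color of $v$, where $\rho\in[1/\chi,1]$ makes the average of $\tau_e(\bar r)$ over edges equal to one. The harmonic mean of two distinct positive integers is at distance at least $1/3$ from each. Hence the uniform densities on $J_e=[\tau_e(\bar r)-\rho/6,\ \tau_e(\bar r)+\rho/6]$ satisfy all assumptions with $\kappa=6\chi$.

### A.2 Proof of Theorem 1

**Reduction to thresholds.** We may assume that $\hat h$ predicts only $u$ or $v$ in cell $uv$. Choose $\theta_e\in J_e$ so that $h_\theta$ and $\hat h$ predict $u$ on subsets of $J_e$ of equal length. Then $\hat h$ differs from the Bayes rule on a set of length at least $|\theta_e-\tau_e|$. The integral of $|z-\tau_e|$ over such a set is at least $(\theta_e-\tau_e)^2/4$. Hence

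$$
\mathrm{ex}(\hat h)\ge\frac c{|E|}\sum_e(1/\theta_e-1/\tau_e)^2. \tag{5}
$$

**Information.** Use the parameters $\ell_v=\log r_v$. Give them independent priors with densities $c_0^{-1}\cos^2\big(\pi(\ell_v-\log\bar r_v)/(2c_0)\big)$ on the box. Each has Fisher information $\pi^2/c_0^2$. For $\eta=P(u\mid e,z)$, differentiating (2) and using (1) gives

$$
\nabla_\ell\,\eta=-\frac{r_u\eta\,\mathbf 1_u+r_v(1-\eta)\mathbf 1_v}{g_e}=-\frac z{2g_e}\big(b_e+m(e,z)\Delta_e\big).
$$

The information matrix of one label is $\nabla\eta\nabla\eta^\top/(\eta(1-\eta))$. It is at most $C(b_eb_e^\top+m^2I_e)\preceq3CI_e$.

Let $V$ be the gradient in $\ell$ of the joint log-density of $\ell$ and the transcript. The learner's random choices and the holdout features contribute no factors involving $\ell$. So $V$ is the prior score plus the scores of the labels. Each label score has mean zero given $\ell$ and everything preceding that label, so cross terms vanish. Write $M=M_{T,\lambda}(a)$. Using $I\preceq D$,

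$$
\mathbb E\,VV^\top\preceq CN,\qquad N:=TL+D\big(\lambda TI+\operatorname{diag}(a)+I\big)=D^{1/2}MD^{1/2}.
$$

**The van Trees step.** We have $1/\tau_e=(1/r_u+1/r_v)/2$. Put $\omega_v=\mathbb E[1/r_v]$ and $p_e=\omega_u\mathbf 1_u+\omega_v\mathbf 1_v$. The joint density is continuously differentiable in $\ell$ and vanishes on the boundary of the box. Integration by parts gives

$$
\mathbb E[(1/\theta_e-1/\tau_e)V]=\mathbb E\,\nabla_\ell(1/\tau_e)=-p_e/2.
$$

Take the inner product with $N^{-1}p_e$ and apply Cauchy–Schwarz. This yields $\mathbb E(1/\theta_e-1/\tau_e)^2\ge c\,p_e^\top N^{-1}p_e$. By (5),

$$
\mathbb E\,\mathrm{ex}(\hat h)\ge\frac{cX}{|E|},\qquad X:=\sum_ep_e^\top N^{-1}p_e.
$$

**Comparison with the trace.** The product $\omega_v\bar r_v$ is the same for all $v$ and lies in $[1/2,2]$. Thus $p_e$ and $b_e$ are bounded vectors in the $(u,v)$ plane whose determinant has size $|\omega_u-\omega_v|\ge c$. It follows that $p_ep_e^\top+b_eb_e^\top\succeq cI_e$. Summing over edges,

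$$
X+\operatorname{tr}(LN^{-1})\ge c\operatorname{tr}(DN^{-1})=c\operatorname{tr}M^{-1}.
$$

Since $N\succeq TL$, we have $\operatorname{tr}(LN^{-1})\le k/T$. Since $a_v\le T$, we have $M\preceq5TI$, and therefore

$$
X\ge\frac1{5T}\sum_ep_e^\top D^{-1}p_e=\frac1{5T}\sum_v\omega_v^2\ge\frac{ck}T.
$$

Together these give $\operatorname{tr}M^{-1}\le CX$. ∎

### A.3 Proof of Theorem 2

By (1), coordinate $e$ of $\hat C_tr-\bar z_t$ is the average of $t$ bounded martingale differences $r_{Y_{i,e}}-z_{i,e}$. The definition of $\hat r_t$ and the triangle inequality give

$$
\mathbb E\|\hat C_t(\hat r_t-r)\|^2\le4\,\mathbb E\|\hat C_tr-\bar z_t\|^2\le C|E|/t.
$$

Both labels of a cell have conditional probability at least $c$ at every query. By Azuma's inequality, except with probability $2|E|\exp(-c't)$, both endpoint entries in every row of $\hat C_t$ are at least $c/2$.

Consider any matrix with endpoint entries in $[c/2,1]$ and zeros elsewhere, and let $x$ be in its kernel. Then $\operatorname{sign}x_u=-\operatorname{sign}x_v$ on every edge. This forces $x$ to vanish on each odd cycle, and then on its whole component. So $x=0$. These matrices form a compact set, so their smallest singular values are at least some $c_G>0$.

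On the exceptional event we use $\|\hat r_t-r\|^2\le Ck$. Adding the two contributions proves the theorem. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Run any sampler under the prior of Theorem 1, with $a$ as defined there. Applying that theorem to each $h_t$ shows that the expected area is at least $cT\operatorname{tr}M_{T,\lambda}(a)^{-1}/|E|$. By (3), it is also at least $c\sum_vd_va_v/|E|$. Averaging the two bounds gives $c\,\Gamma(T,\lambda)$.

For the upper bound we need observations whose bias is much smaller than their standard deviation. The first lemma uses the standard device of expanding a reciprocal in a geometric series.

**Lemma 1.** *From $q\ge3$ independent labeled source points in cell $e=uv$, one can compute estimates $\check r_{e,u},\check r_{e,v}$ of $r_u,r_v$ with variance at most $C/q$ and bias at most $C\exp(-cq)$.*

Clipping these estimates to the box and inserting them into $\tau_e$ gives, by (3), the random sampling bound stated in Section 3.

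*Proof.* Let $\mu$ and $\sigma^2\ge c$ be the known mean and variance of $f_e$. By (2), the bounded variable $U=\mathbb 1[Y=u](z-\mu)/\sigma^2$ has mean $1/g_e$. For a small constant $\gamma$, the variable $\zeta=1-\gamma U$ satisfies

$$
0\le\mathbb E\zeta=1-\gamma/g_e\le1-c,\qquad\mathbb E\zeta^2\le1-c.
$$

Let $\zeta_i$ be its value on point $i$, and let $p=\lfloor q/3\rfloor$. With empty products equal to one, put

$$
\check g=\gamma\sum_{j=0}^p\frac1p\sum_{i=1}^p\zeta_{i+1}\cdots\zeta_{i+j}.
$$

Its mean is $g_e\big(1-(1-\gamma/g_e)^{p+1}\big)$. For fixed $j\ge1$, each product has second moment at most $(1-c)^j$. Two products are independent if their starting indices differ by at least $j$. The inner average therefore has variance at most $2j(1-c)^j/p$. Summing standard deviations over $j$ gives $\operatorname{Var}\check g\le C/p$.

Let $\check\pi$ be the frequency of $u$ among the last $p$ points. It is independent of $\check g$, has mean $(\mu-r_v)/g_e$, and has variance at most $1/p$. The estimates $\check r_{e,v}=\mu-\check g\check\pi$ and $\check r_{e,u}=\check r_{e,v}+\check g$ have the stated properties. ∎

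**Lemma 2.** *In each search of Algorithm 1, let $z^*=z_e(r,\tilde r,\pm s_e)$, and suppose $s_e\le c_0$. Conditionally on earlier epochs,*

$$
\mathbb E(Z_i-z^*)^2\le C/i,\qquad|\mathbb EZ_i-z^*|\le C/i.
$$

*Proof.* We use an elementary fact. If $0\le x_i\le C$ and $x_{i+1}\le(1-2/i)x_i+C/i^2$ for all $i$ beyond a constant, then $x_i\le C'/i$. This follows by induction once $C'\ge C$ is large enough to cover the initial terms.

By (2), $P(u\mid e,z^*)=\alpha/(\alpha+\alpha')$. Put $\xi_i=Z_i-z^*$, $K=4\kappa$ and $K'=K/g_e\in[2,C]$. Before projection, step $i$ has size at most $K/i$ and conditional mean $-K'\xi_i/i$. Projection does not increase the distance to $z^*$, so

$$
\mathbb E\xi_{i+1}^2\le(1-2K'/i)\,\mathbb E\xi_i^2+K^2/i^2.
$$

This proves the first claim.

By (4), $z^*$ is at distance at least $1/(2\kappa)$ from the ends of $J_e$. For $i\ge\max\{K',4\kappa K\}$, projection acts only if $|\xi_i|\ge1/(4\kappa)$. This has probability at most $C/i$, and projection then moves the point by at most $K/i$. Hence

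$$
|\mathbb E\xi_{i+1}|\le(1-K'/i)\,|\mathbb E\xi_i|+C/i^2,
$$

which proves the second claim. ∎

**Properties of the program.** The minimum defining $\Gamma$ is attained, since the objective is continuous and coercive. Let $a$ be a minimizer at horizon $n$, for any holdout rate, and let $M$ be the corresponding matrix. If $a_v>0$, stationarity and $M\succeq I+\operatorname{diag}(a)$ give

$$
1\le d_v=n(M^{-2})_{vv}\le n(M^{-1})_{vv}\le\frac n{1+a_v}.
$$

So $1+a_v\le n$ for all $v$. This ensures $s_e\le c_0$. It also gives $M\preceq4nI$, and hence $\Gamma\ge k/(4|E|)$.

Adding $\lambda n$ to every $a_v$ reproduces the holdout term at cost $2\lambda n$. Therefore

$$
\Gamma(n,\lambda_n)\le\Gamma(n,\lambda)+2C_1\log(2n). \tag{6}
$$

Finally, $\Gamma(n,\lambda)$ is nondecreasing in $n$, because

$$
nM_{n,\lambda}(a)^{-1}=\big(S+\lambda I+(\operatorname{diag}(a)+I)/n\big)^{-1}.
$$

**Estimation in one epoch.** Condition on earlier epochs. Write the recorded responses as $F\phi+\xi$, where $F$ is the matrix of recorded coefficients. A search has noise $(\alpha+\alpha')(Z_{n+1}-z^*)$, because

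$$
(\alpha+\alpha')z^*=(b_e\pm s_e\Delta_e)^\top\phi.
$$

If $\lambda_n>0$, the epoch supplies at least $\lfloor2\lambda n\rfloor\ge\lambda n\ge C_1\log(2n)$ holdout points per cell. For large $C_1$, Lemmas 1 and 2 show that every entry of $\xi$ has variance at most $C/n$ and mean of size at most $C/n$. Different cells are independent, and each contributes at most four entries. Thus

$$
\operatorname{Cov}\xi\preceq(C/n)I,\qquad\|\mathbb E\xi\|^2\le C|E|/n^2.
$$

With $M=M_{n,\lambda_n}(a)$, and since $s_e\le1$,

$$
F^\top F=2\sum_e\big(b_eb_e^\top+s_e^2\Delta_e\Delta_e^\top\big)+\lambda_nD\ \succeq\ L+2\sum_es_e^2I_e+\lambda_nD\ \succeq\ \frac{c_0^2}nD^{1/2}MD^{1/2}.
$$

Let $H=D^{1/2}(F^\top F)^{-1}F^\top$. Then $D^{1/2}(\hat\phi-\phi)=H\xi$ and $HH^\top\preceq CnM^{-1}\preceq CnI$. Separating variance and bias,

$$
\mathbb E\|H\xi\|^2\le C\operatorname{tr}M^{-1}+C|E|/n.
$$

Projection onto $\mathcal R$ does not increase the error in any coordinate. The updated weights therefore satisfy

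$$
\frac1{|E|}\sum_vd_v\,\mathbb E(\tilde r_v^{\rm new}-r_v)^2\le\frac{C\,(\Gamma(n,\lambda_n)+1)}n. \tag{7}
$$

**Area of one epoch.** By the Lipschitz property in Section A.1,

$$
|z^*-\tau_e(r)|\le C\big(s_e+|\tilde r_u-r_u|+|\tilde r_v-r_v|\big).
$$

With (3) and Lemma 2, this bounds the expected area of the epoch by

$$
C\Big(\log(2n)+\frac n{|E|}\sum_es_e^2+\frac n{|E|}\sum_vd_v\,\mathbb E(\tilde r_v-r_v)^2\Big). \tag{8}
$$

The middle term is at most $1+\Gamma(n,\lambda_n)$. The last term is $O(1)$ for $n=1$. For $n>1$ it is at most $C(\Gamma(n/2,\lambda_{n/2})+1)$, by (7) for the previous epoch.

Every epoch begun by round $T$ has $n\le T$. Summing (8) and applying (6) gives the first upper bound. Monotonicity of $\Gamma$ gives the second. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Suppose there is no bipartite component. By Theorem 2 and (3), the sampler $z_{t+1,e}=\tau_e(\hat r_t)$ has area $O(\log T)$. Conversely, apply Theorem 1 at horizon $t$ to $h_{t+1}$. Since $M\preceq5tI$, every sampler has $\mathbb E\,\mathrm{ex}(h_{t+1})\ge ck/(t|E|)$ under the same prior for all $t$. Summing gives $\Omega(\log T)$.

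Now suppose a component with edge set $E'$ is bipartite. Let $\delta$ be $+1$ and $-1$ on its two sides and zero elsewhere. The unit vector $x=D^{1/2}\delta/\sqrt{2|E'|}$ satisfies $Sx=0$. Put $\bar a=\sum_vd_va_v\delta_v^2/(2|E'|)$. Then

$$
\operatorname{tr}M^{-1}\ge x^\top M^{-1}x\ge\frac1{x^\top Mx}=\frac1{\lambda T+\bar a+1}. \tag{9}
$$

Considering $\bar a\ge\sqrt T$ and $\bar a<\sqrt T$ separately gives $\Gamma(T,\lambda)\ge c_G\min\{\sqrt T,1/\lambda\}$.

In the other direction, $k\le2|E|$. The choices $a_v=\sqrt T$ and $a_v=0$ therefore give $\Gamma(T,\lambda)\le4\min\{\sqrt T,1/\lambda\}$. Apply Theorem 3. For $\lambda=0$, its dyadic sum is $O(\sqrt T)$. ∎

**Corollary 2.** The objective is convex and invariant under rotations of the cycle, so it has a constant minimizer $a$. Write $s=(1+a)/T$, which lies in $[1/T,1]$ at a minimizer. The eigenvalues of $S$ are

$$
1+\cos(2\pi j/k)\asymp\big((k-2j)/k\big)^2,\qquad 0\le j<k.
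$$

One of them is zero exactly when $k$ is even. The nonzero ones contribute to $\frac1k\operatorname{tr}(S+sI)^{-1}$ an amount of order

$$
\frac1k\sum_{i=1}^k\frac1{(i/k)^2+s}\asymp\min\{k,s^{-1/2}\}.
$$

This minimum is at least one, so replacing $a$ by $1+a=Ts$ in the objective changes only constants. Hence

$$
\Gamma(T,0)\asymp\min_{1/T\le s\le1}\Big\{Ts+\min\{k,s^{-1/2}\}+\frac{\mathbb 1[k\text{ even}]}{ks}\Big\}.
$$

For odd $k$, the minimum has order $\min\{k,T^{1/3}\}$, attained up to constants at $s=1/T$ or $s=T^{-2/3}$. For even $k$, the last two terms together have order $s^{-1/2}+1/(ks)$. The minimum then has order $\max\{T^{1/3},\sqrt{T/k}\}$, attained up to constants at $s=\max\{T^{-2/3},(kT)^{-1/2}\}$. ∎

### A.6 Proof of Theorem 4

Constants here may depend on $\kappa$, $k$ and $\beta$. Put $\epsilon=c_1/\sqrt A$ for a small constant $c_1$, and let $r'_y=r_y(1+\epsilon\delta_y)$. Let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $r'_Y$ under $P(\cdot\mid x)$. For small $c_1$, $\sigma^2(x)\ge1/(4\kappa)$. By (1) and (A),

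$$
\mu(x)-w(x)=\epsilon\,w(x)\sum_y\delta_yQ(y\mid x)=O(\epsilon\,\mathrm{gap}(x)).
$$

Define $P'_X=P_X$ and

$$
P'(y\mid x)=P(y\mid x)\left(1-\frac{(\mu(x)-w(x))(r'_y-\mu(x))}{\sigma^2(x)}\right).
$$

The factor in parentheses is $1+O(\epsilon\,\mathrm{gap}(x))$, and is at least $1/2$ for small $c_1$. Direct summation gives $\sum_yP'(y\mid x)=1$ and $\sum_yr'_yP'(y\mid x)=w(x)$. Thus $Q'(dx,y)=r'_yP'(dx,y)$ is a label shift of $P'$ with $Q'_X=Q_X$.

Bounding KL divergence by $\chi^2$ divergence gives

$$
\mathrm{KL}\big(P(\cdot\mid x)\,\|\,P'(\cdot\mid x)\big)\le C\epsilon^2\,\mathrm{gap}(x)^2.
$$

By the chain rule, the two transcript distributions have divergence at most $C\epsilon^2A\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On $B_s$ we have $Q'(y\mid x)=Q(y\mid x)(1+\epsilon\delta_y)+O(\epsilon s)$ and $Q(u\mid x)\ge1/k$. Take $s=c_2\epsilon$ for a small constant $c_2$. Then

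$$
Q'(v\mid x)-Q'(u\mid x)\ge\frac{\epsilon}{k\kappa}-Cs\ge s .
$$

At each $x\in B_s$, predicting $u$ has conditional excess risk at least $s$ under $Q'$. Any other prediction has conditional excess risk at least $s/2$ under $Q$. By (B), every classifier satisfies

$$
\mathrm{ex}_Q(h)+\mathrm{ex}_{Q'}(h)\ge\frac{s^{1+\beta}}{2\kappa}.
$$

Integrate this against the minimum of the two transcript distributions, which has mass at least $1/2$. One of the two expected risks is then at least $s^{1+\beta}/(8\kappa)=cA^{-(1+\beta)/2}$. ∎
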